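# Stochastic interventional (in)direct effects at all tilts at once: optimal rates for every exposure distribution, with a sharp iterated-logarithm cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency theory for stochastic interventional direct and indirect effects has two restrictions: (i) it treats one intervention at a time, and (ii) it requires bounded intervention weights. We remove both for exponential tilts. For an arbitrary exposure distribution, we define an effective variance $V_n(\delta)$ and show that a truncated one-step estimator has error of order $\{V_n(\delta)\log\log V_n(\delta)/n\}^{1/2}$ at all tilts $\delta$ simultaneously. The result needs no exposure overlap, no smoothness, and no restriction on the size of the tilt. Without the iterated logarithm, this rate is a lower bound for every exposure distribution, and we prove that no estimator avoids the iterated logarithm in general. The estimator converges weakly, in a weighted supremum norm over the whole range of tilts, to the efficient Gaussian process, which yields asymptotically exact confidence bands. Nuisance estimators with bounded relative error and an $o(n^{-1/4})$ rate in $L_4$ suffice, and the exponent 4 cannot be lowered. The simultaneous guarantee fails for the untruncated one-step estimator, and it has no analogue for shift interventions.

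## 1 Introduction

A mediation analysis based on stochastic interventions usually reports a curve. The analyst varies a parameter $\delta$ that controls how strongly the exposure is modified, and plots the direct and indirect effects against it. In their study of buprenorphine dosing, for example, Hejazi et al. (2023) vary a log odds multiplier from $-10$ to $10$ in a trial of a few hundred participants. Conclusions about such a curve involve many interventions at once, some of them far from the observed exposure distribution.

Interventional effects (VanderWeele et al., 2014) remain identified when a confounder of the mediator and the outcome is affected by exposure. Hejazi et al. (2023) combined them with stochastic interventions on the exposure. Their main estimation result, Theorem 3 of that paper, shows that a cross-fitted one-step estimator is asymptotically normal and efficient at a single fixed $\delta$, provided the influence function is bounded. They left uniform inference open. Liu et al. (2024) later accommodated multivariate mediators and intermediate confounders for given modified treatment policies.

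More is known in the absence of intermediate confounders. Kennedy (2019) obtained weak convergence and multiplier bootstrap bands for total effects of tilting a binary exposure, and Díaz and Hejazi (2020) did so for direct effects. Both results concern compact ranges of tilts. Schindl et al. (2024) allowed a single tilt to diverge, and found the rate $(\delta/n)^{1/2}$ for the total effect of a continuous exposure whose density is bounded, and bounded below near the edge of its support. Huang et al. (2026) studied multivariate tilts. For one target policy with known weights, truncation is a familiar remedy for large weights (Ionides, 2008), and the optimal balance between variance and discarded mass has been studied by Wang et al. (2017) and Ma et al. (2022).

Here we extend the theorem of Hejazi et al. (2023) from one exponential tilt to all tilts simultaneously, for any exposure distribution. We prove a finite-sample bound (Theorem 2), weak convergence of the entire curve (Theorem 3), efficiency at diverging tilts (Theorem 4), and validity of a simultaneous band (Theorem 5). Theorems 1 and 6 give the corresponding lower bounds. The key fact is that the second moment of the weights controls the complexity of a family of tilts, whatever distribution is tilted. To our knowledge, the simultaneous results are also new for total effects.

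## 2 Mediation analysis for exponentially tilted exposures

We observe $n$ independent copies of $O=(W,A,L,Z,Y)\sim P$. Here $W$ denotes covariates, $A$ a real-valued exposure, $L$ intermediate confounders, $Z$ mediators, and $Y\in[0,1]$ an outcome. Write $Pf=\int f\,dP$, let $P_n$ be the empirical measure, and put $\mathbb G_n=\sqrt n(P_n-P)$.

Let $g(a\mid w)$ and $e(a\mid z,w)$ be conditional densities of $A$, and let $b(l\mid a,w)$ and $d(l\mid z,a,w)$ be conditional densities of $L$. Other densities are denoted by $p$, and $m(z,l,a,w)$ is the outcome regression. The dominating measures, written $da$, $dl$ and $dz$, are arbitrary.

The exponential tilt of the exposure is
$$g_\delta(a\mid w)=\alpha_\delta(a,w)\,g(a\mid w),\qquad \alpha_\delta(a,w)=\frac{\exp(\delta a)}{\int\exp(\delta a')g(a'\mid w)\,da'}.$$
Throughout, $\Delta$ is any interval containing $0$ on which the denominator is finite. If $A$ is bounded, one may take $\Delta=\mathbb R$. Define
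$$\theta_1(\delta)=E\int m\,b\,p(z\mid a,W)\,g_\delta\,dl\,dz\,da,\qquad \theta_2(\delta)=E\int m\,b\,p(z\mid W)\,g_\delta\,dl\,dz\,da .$$
Under the identification conditions of Hejazi et al. (2023, Theorem 1), the direct and indirect effects are
$$\psi_D(\delta)=\theta_1(0)-\theta_2(\delta),\qquad \psi_I(\delta)=\theta_2(\delta)-\theta_1(\delta).$$
We write $\psi$ for either effect. Our results concern these statistical parameters. When $L$ and $Z$ are constant, $\theta_1$ is the incremental effect curve of a point exposure.

Two exposure mechanisms serve as illustrations.

**Example 1.** $A\in[0,1]$ has a conditional Lebesgue density lying between two positive constants.

**Example 2.** $W$ is uniform on $(0,1)$ and $A$ is binary with $g(1\mid w)=w^2$, so that strict overlap fails.

## 3 Optimality theory across the range of tilts

We use the auxiliary parameters
$$u=\int m\,b\,dl,\qquad v=\int m\,p(z\mid a,w)\,dz,\qquad s=\int m\,p(z\mid w)\,dz,$$
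$$\bar u=\int u\,p(z\mid a,w)\,dz,\quad q=\int u\,p(z\mid w)\,dz,\quad \bar v=\int v\,b\,dl,\quad \bar s=\int s\,b\,dl .$$
Collecting terms in Theorem 2 and Lemma 2 of Hejazi et al. (2023), the efficient influence function of $\theta_k(\delta)$ is $D^k_\delta-\theta_k(\delta)$, where
$$D^k_\delta=\alpha_\delta\,(\Phi_k-\mu_{k,\delta})+U_{k,\delta},\tag{1}$$
$$\Phi_1=\frac bd(Y-m)+v-\bar v+u,\qquad \Phi_2=\frac{g\,b}{e\,d}(Y-m)+s-\bar s+q,$$
$$\mu_{1,\delta}=U_{1,\delta}=\int\bar u\,g_\delta\,da,\qquad \mu_{2,\delta}=\int q\,g_\delta\,da,\qquad U_{2,\delta}=\int u\,g_\delta\,da .$$
We let $D_\delta$ denote $D^1_0-D^2_\delta$ for the direct effect and $D^2_\delta-D^1_\delta$ for the indirect effect.

The size of (1) is governed by $V(\delta)=P\alpha_\delta^2\in[1,\infty]$. This quantity can overstate the difficulty at sample size $n$, because very large weights that carry little mass can be discarded. To account for this, define
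$$h_\tau(x)=x^2-(x-\tau)_+^2,\qquad N(\delta,\tau)=P\,h_\tau(\alpha_\delta).$$
The *effective variance* $V_n(\delta)$ is the solution $x$ of
$$N(\delta,\sqrt{nx})=x.\tag{2}$$
The solution exists and is unique, because $N(\delta,\tau)/\tau$ is continuous and nonincreasing in $\tau$, and $1\le N(\delta,\tau)\le 2\tau$ for $\tau\ge1$. Moreover,
$$1\le N(\delta,\sqrt n)\le V_n(\delta)\le\min\{V(\delta),4n\},$$
so $V_n(\delta)\to V(\delta)$. If $\alpha_\delta\le\{nV(\delta)\}^{1/2}<\infty$, then $V_n(\delta)=V(\delta)$.

Our benchmark is the following bound. It adapts to mediation the type of lower bound known in off-policy evaluation (Ma et al., 2022).

**Theorem 1 (Lower bound at one tilt).** *Fix any distribution of $(W,A)$, and any $n$ and $\delta$ with $V_n(\delta)\ge4$. There are two distributions of $O$ with this marginal such that every estimator of $\psi(\delta)$ has error at least $\{V_n(\delta)/n\}^{1/2}/64$, with probability at least $2/5$, under one of them.*

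The next lemma allows this rate to be approached at all tilts together. We apply it conditionally on $W$. Negative tilts are covered by changing the sign of $A$.

**Lemma 1 (Geometry of tilts).** *Let $G$ be any distribution on $\mathbb R$, with tilts $G_\delta$ and weights $\alpha_\delta$, and compute $N$ and $V$ under $G$. Let $0\le\delta\le T$ and $0<\tau<\infty$.*

1. *For bounded nondecreasing $f$, $\int f\,dG_\delta\le\int f\,dG_T$. Also, $N(\delta,\tau)\le N(T,\tau)$.*
2. *The function $\alpha^*(a)=G_T[a,\infty)/G[a,\infty)$ is nondecreasing, and*
$$\alpha_\delta\le\alpha^*,\qquad \int(\alpha^*\wedge\tau)^2dG\le4N(T,\tau),\qquad G_T(\alpha^*>\tau)\le 2N(T,\tau)/\tau .$$
3. *If $V(T)<\infty$, then $\|G_T-G_\delta\|_1^2\le2\log V(T)-2\log V(\delta)$.*

By part 1, $V$ and $V_n$ are nondecreasing as $\delta$ moves away from zero. Part 2 is a truncated form of the Hardy–Littlewood maximal inequality. Part 3 says that the tilted distribution can move only as fast as $\log V$ grows.

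## 4 Efficient estimation and simultaneous inference

Split the sample into a fixed number $J\ge2$ of folds of nearly equal size. A fitted function evaluated at $O_i$ is always trained without the fold containing $i$. As in Hejazi et al. (2023), we fit the conditional densities $g,e,b,d$ and the regressions $m,\bar u,v,s,q$. The other components of (1) are computed from these fits by the formulas above.

### 4.1 Truncated one-step estimator

Let
$$\hat N(\delta,\tau)=\frac1n\sum_{i=1}^n\int h_\tau\{\hat\alpha_\delta(a,W_i)\}\,\hat g(a\mid W_i)\,da,$$
and let $\hat V(\delta)$ solve (2) with $\hat N$ in place of $N$. Put
$$\ell(x)=\log(3+\log x),\qquad \tau(x)=\{nx/\ell(x)\}^{1/2},\qquad \hat\tau(\delta)=\tau\{\hat V(\delta)\}.$$
The estimator is
$$\hat\theta_k(\delta)=\frac1n\sum_{i=1}^n\hat D^k_{\delta,\hat\tau(\delta)}(O_i),\qquad \hat D^k_{\delta,\tau}=(\hat\alpha_\delta\wedge\tau)(\hat\Phi_k-\hat\mu_{k,\delta})+\hat U_{k,\delta},$$
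and $\hat\psi$ is the corresponding contrast. When no weight is truncated, $\hat\psi$ is the one-step estimator of Hejazi et al. (2023).

We assume the following for a constant $C$.

**(C1)** $b\le Cd$ and $g\le Ce$.

**(C2)** Each of the four fitted densities is within a factor $C$ of the true density. The five fitted regressions take values in $[0,1]$.

Condition (C1) is mediator positivity: $p(z\mid a,w)\le Cp(z\mid l,a,w)$ and $p(z\mid w)\le Cp(z\mid a,w)$. It does not restrict the distribution of $(W,A)$.

For the densities, define relative errors such as $\xi_g=\hat g/g-1$. For the regressions, define absolute errors such as $\xi_m=\hat m-m$. Let $\xi$ be the sum of the absolute values of all nine errors. We measure errors by
$$\|f\|_\Delta^2=\sup_{\delta\in\Delta,\ \tau\ge1}\frac{P\{(\alpha_\delta\wedge\tau)f^2\}}{N(\delta,\tau)^{1/2}} .$$
By the Cauchy–Schwarz inequality,
$$\|f\|_\Delta\le\|f\|_{L_4(P)}\quad\text{for every }\Delta\text{ and every }P.\tag{3}$$
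If the weights are bounded on $\Delta$, then $\|\cdot\|_\Delta$ is equivalent to the $L_2(P)$ norm. With all norms taken to be $\|\cdot\|_\Delta$, let $R_n$ be the maximum over folds of
$$\|\xi_m\|\big(\|\xi_g\|+\|\xi_e\|+\|\xi_d\|\big)+\|\xi_b\|\big(\|\xi_v\|+\|\xi_s\|\big)+\|\xi_g\|\big(\|\xi_g\|+\|\xi_b\|+\|\xi_{\bar u}\|+\|\xi_q\|\big).$$

For bounded weights, and densities bounded above and below, these are the second-order terms of Hejazi et al. (2023), with one addition. The product $\|\xi_g\|\|\xi_b\|$ is absent from their conditions, but it occurs in the remainder even at a fixed tilt; see the last term of (S5). By (3), $L_4$ rates of $o_P(n^{-1/4})$ give $R_n=o_P(n^{-1/2})$ for any $\Delta$.

**Theorem 2 (Simultaneous finite-sample bound).** *Assume (C1) and (C2). There is a constant $K$, depending only on $C$ and $J$, with the following property. For every $y\ge0$, with probability at least $1-K\exp(-y)-K\exp(-\sqrt n/K)$,*
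$$|\hat\psi(\delta)-\psi(\delta)|\le K\,V_n(\delta)^{1/2}\left[(1+y)\sqrt{\frac{\ell\{V_n(\delta)\}}{n}}+R_n\right]\quad\text{for all }\delta\in\Delta,$$
*and $K^{-1}\le\hat V(\delta)/V_n(\delta)\le K$ for all $\delta\in\Delta$.*

The theorem holds uniformly over exposure distributions and allows $V(\delta)=\infty$. When $R_n=O(n^{-1/2})$, it matches Theorem 1 at every tilt up to the factor $\ell(V_n)^{1/2}$. This factor is bounded where $V$ is bounded, and it is never of larger order than $(\log\log n)^{1/2}$.

### 4.2 Weak convergence and confidence bands

Call $Q:[1,\infty)\to(0,\infty)$ *admissible* if it is continuous and nondecreasing, $Q(2x)/Q(x)$ is bounded, and $Q(x)/\{x\ell(x)\}^{1/2}\to\infty$. An example is $Q(x)=x^{1/2}\ell(x)$. Such functions play the role of the weights of Chibisov and O'Reilly for the uniform empirical process (O'Reilly, 1974).

**Theorem 3 (Weak convergence of the whole curve).** *Fix $P$ with $V(\delta)<\infty$ for each $\delta\in\Delta$. Assume (C1), (C2), $R_n=o_P(n^{-1/2})$, and $\|\xi\|_{L_2(P)}=o_P(1)$ in each fold. For every admissible $Q$,*
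$$\frac{\sqrt n(\hat\psi-\psi)}{Q(V)}\rightsquigarrow\frac{\mathbb G}{Q(V)}\quad\text{in }\ell^\infty(\Delta),$$
*where the limit is tight and $\mathbb G$ is centered Gaussian with covariance $\operatorname{cov}(D_\delta,D_{\delta'})$. In particular, if $\sup_\Delta V<\infty$, then $\sqrt n(\hat\psi-\psi)\rightsquigarrow\mathbb G$ in $\ell^\infty(\Delta)$.*

The last condition is also necessary, in the minimax sense. If $\sup_\Delta V=\infty$, then $\sup_\Delta V_n\to\infty$. Theorem 1 then rules out a uniform $n^{-1/2}$ rate over distributions with the given marginal of $(W,A)$.

The weight $Q$ discounts extreme tilts. The next result shows that the estimator is efficient at those tilts too, on their own scale. Given $\varepsilon_n>0$ with $\varepsilon_n\log\log n\to0$, let
$$\Delta_n=\big\{\delta\in\Delta:\ V(\delta)<\infty,\ \ \alpha_\delta\le\varepsilon_n\{nV(\delta)\}^{1/2}\text{ almost surely}\big\}.$$

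**Theorem 4 (Efficiency at diverging tilts).** *Assume (C1), (C2), and $\|\xi\|_\Delta=o_P(n^{-1/4})$ in each fold, where $P$ may change with $n$. Then*
$$\sup_{\delta\in\Delta_n}V(\delta)^{-1/2}\big|\sqrt n\{\hat\psi(\delta)-\psi(\delta)\}-\mathbb G_nD_\delta\big|=o_P(1).$$
*Hence $\sqrt n\{\hat\psi(\delta_n)-\psi(\delta_n)\}/\operatorname{var}(D_{\delta_n})^{1/2}$ is asymptotically standard normal for any $\delta_n\in\Delta_n$ with $\liminf\operatorname{var}(D_{\delta_n})/V(\delta_n)>0$.*

To construct a band, write $\hat\psi(\delta)=n^{-1}\sum_i\hat D_{\delta,i}$, where $\hat D_{\delta,i}$ is the contrast of the truncated summands. Let $\zeta_1,\dots,\zeta_n$ be independent random signs. Let $\hat c$ be the $1-\gamma$ quantile, given the data, of
$$\sup_{\delta\in\Delta}\frac{\big|n^{-1/2}\sum_i\zeta_i\{\hat D_{\delta,i}-\hat\psi(\delta)\}\big|}{Q\{\hat V(\delta)\}} .$$

**Theorem 5 (Simultaneous band).** *Under the conditions of Theorem 3, suppose that $\operatorname{var}(D_\delta)>0$ for some $\delta\in\Delta$. Then, for $0<\gamma<1$,*
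$$\Pr\Big[\,|\hat\psi(\delta)-\psi(\delta)|\le\hat c\,Q\{\hat V(\delta)\}/\sqrt n\ \text{ for all }\delta\in\Delta\Big]\to1-\gamma .$$

Rejecting when the band excludes zero somewhere tests the hypothesis of no direct (or no indirect) effect at any tilt. The test has asymptotic level $\gamma$ and is consistent against every fixed alternative.

In Theorems 3–5, (C2) may fail on a set of covariate values of probability $o_P(1/n)$. Replacing the fits by the truth on that set can only reduce the errors, and with probability tending to one it changes none of the statistics. This covers, for example, a correctly specified logistic model for $g$ with Gaussian covariates.

### 4.3 Sharpness

Say that an error is *unavoidable* over a family of distributions if every estimator makes it, with probability at least $1/4$, under some member. The families below may depend on $n$. Each satisfies (C1) and comes with one set of fitted nuisance values, known to the estimator, that satisfies (C2) under every member, with $C=3$. The same is true of the pair in Theorem 1, for which $R_n=0$.

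**Theorem 6 (Sharpness).** *The following hold for either effect, for all large $n$, with constants $c>0$ that do not depend on $n$.*

1. *(The iterated logarithm is necessary.) In each of Examples 1 and 2, there is a family with $R_n=0$ over which an error of at least $c[V(\delta)\ell\{V(\delta)\}/n]^{1/2}$ at some $\delta$ is unavoidable.*
2. *(The exponent 4 is necessary.) Let $1\le p<4$. There is a family of distributions as in Example 1 with $\|\xi\|_{L_p(P)}=o(n^{-1/4})$, and a tilt with $V(\delta_n)=O(n^{\beta})$ for some $\beta<1$, such that an error of at least $c$ at $\delta_n$ is unavoidable.*
3. *(Truncation is necessary.) There is a distribution under which the untruncated one-step estimator, computed with the true nuisance values, has error at least $c\{V(\delta)\log n/n\}^{1/2}$ at some $\delta$, with probability at least $1/4$.*
4. *(Shifts behave differently.) Replace the tilt by the policy that maps $a\in(0,1)$ to $a-\delta$ if $a>\delta$ and leaves it unchanged otherwise. For any $0<\varepsilon\le1/4$ there is a family with $g$ known, $g_\delta/g\le4$, all nuisance errors uniformly $O(\varepsilon)$, and a zero factor in every product of $R_n$, over which an error of at least $\varepsilon/20$ at some $\delta\in[1/4,1/2]$ is unavoidable.*

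With $\varepsilon=n^{-1/3}$, part 4 shows that the pointwise conditions of Hejazi et al. (2023) for modified treatment policies do not give a uniform $n^{-1/2}$ rate for any estimator, even on a compact interval.

## 5 Application to two exposure mechanisms

In Example 1, $\alpha_\delta\asymp(1+\delta)\exp\{-\delta(1-a)\}$ for $\delta\ge0$, and symmetrically for $\delta<0$. Hence $V(\delta)\asymp\sup\alpha_\delta\asymp1+|\delta|$. It follows that $V_n=V$ until $|\delta|$ is of order $n$, and monotonicity gives
$$V_n(\delta)\asymp(1+|\delta|)\wedge n .$$
Theorem 2 thus gives the rate of Schindl et al. (2024) at all tilts together, at the necessary cost $(\log\log|\delta|)^{1/2}$. Theorem 4 applies whenever $|\delta|=o\{n/(\log\log n)^2\}$. This range is nearly maximal, since Theorem 1 excludes consistency when $|\delta|$ is of order $n$.

In Example 2, take $\delta\ge0$ and put $t=\exp(\delta)$. Then $\alpha_\delta(0,w)\le1$ and $\alpha_\delta(1,w)\asymp t\wedge w^{-2}$. Integration gives $V(\delta)\asymp t^{1/2}$, and $N(\delta,\tau)=O(\tau^{1/2})$ uniformly in $\delta$. The second bound implies $V_n=O(n^{1/3})$, while $V_n=V$ until $t$ is of order $n^{2/3}$. Therefore
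$$V_n(\delta)\asymp\exp(\delta/2)\wedge n^{1/3}.$$
Although $V$ grows exponentially, the whole curve on $[0,\infty)$ is estimated with uniform error $O_P\{n^{-1/3}(\log\log n)^{1/2}\}$ when $R_n=O_P(n^{-1/2})$.

## 6 Discussion

For exponential tilts, simultaneous inference on the entire effect curve costs at most an iterated logarithm, whatever the exposure distribution. A single set of nuisance fits serves every tilt.

Several restrictions remain. We retain mediator positivity and bounded outcomes, and (C2) requires the fitted densities to be accurate on the relative scale. The constant in Theorem 2 is not optimized, and the exact coverage in Theorem 5 is for fixed $P$. The iterated logarithm is necessary in both examples, but we do not claim that it is necessary for every exposure distribution. Targeted minimum loss versions of the estimator and vector-valued tilts are not treated.

## Supplementary Materials

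We write $\lesssim$ for inequality up to a constant depending only on $C$ and $J$; in Section S7 the constant may also depend on the example. By symmetry we treat $\delta\ge0$. We drop the index $k$ when an argument applies to both $\theta_1$ and $\theta_2$, and write $\hat D_\delta$ for the untruncated function $\hat D_{\delta,\infty}$. Results for $\psi$ follow by taking contrasts, since $V(0)=V_n(0)=1$. Lemmas S1–S4 are proved in Section S8 and depend only on Lemma 1.

For $x\ge0$ and $c\ge1$, we use the elementary facts
$$h_\tau(x)=\max_{0\le y\le\tau}(2xy-y^2),\qquad x(x\wedge\tau)\le h_\tau(x)\le2x(x\wedge\tau),$$
$$2\tau(x-\tau)_+\le h_\tau(x),\qquad h_\tau(cx)\le c^2h_\tau(x),\qquad h_\tau(x)\le h_{c\tau}(x)\le c\,h_\tau(x).$$

We also use Talagrand's inequality (Bousquet, 2002). For a separable class with $|f|\le B$ and $Pf^2\le\sigma^2$, the variable $S=\sup_f|(P_n-P)f|$ satisfies, with probability at least $1-\exp(-y)$,
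$$S\lesssim ES+\sigma\sqrt{y/n}+By/n.\tag{S1}$$
The classes below are continuous in their parameters and hence separable.

For $0\le j\le\log_2(4n)$, define
$$I_j=\{\delta\in\Delta:\ \delta\ge0,\ 2^j\le V_n(\delta)<2^{j+1}\},\qquad t_j=(n2^j)^{1/2}.$$
The sets $I_j$ are nonrandom intervals. By (2),
$$2^j\le N(\delta,t_j)\le2^{j+1}\quad\text{for }\delta\in I_j.\tag{S2}$$

### S1 Proof of Theorem 1

For a function $\varphi(a,w)$ with $|\varphi|\le1/4$, let $X$ be Bernoulli with mean $1/2+\varphi(A,W)$ given $(A,W)$, and let $L$ be constant. For the direct effect, take $Z$ constant and $Y=X$. For the indirect effect, take $Y=Z=X$. Call the resulting distribution $P_\varphi$. In both cases,
$$\psi(\delta)=P\{(1-\alpha_\delta)\varphi\}.\tag{S3}$$

Use the nuisance values of $P_0$ as fits. Then (C1) and (C2) hold under $P_\varphi$ with $C=3$. In the first construction all four densities are exact, and in the second $m$, $g$ and $b$ are exact. Thus $R_n=0$. The likelihood ratio is $dP_\varphi/dP_0=1+2\varphi(2X-1)$.

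Take $\tau=\{nV_n(\delta)\}^{1/2}$ and $\varphi=(\alpha_\delta\wedge\tau)/(8\tau)$. Then $4P\varphi^2\le1/(16n)$. The chi-squared divergence of $P_\varphi^n$ from $P_0^n$ is therefore at most $\exp(1/16)-1$, and their total variation distance is below $0.13$. By (S3), the effects differ by at least
$$\frac{N(\delta,\tau)/2-1}{8\tau}\ge\frac{V_n(\delta)}{32\tau}=\frac1{32}\sqrt{\frac{V_n(\delta)}n}.$$
Le Cam's two-point argument completes the proof. ∎

### S2 Proof of Lemma 1

The ratio $\rho=\alpha_T/\alpha_\delta$ is nondecreasing and has mean one under $G_\delta$. Chebyshev's association inequality gives $\int f\rho\,dG_\delta\ge\int f\,dG_\delta$ for bounded nondecreasing $f$. Take $f=h_\tau'(\alpha_\delta)$. By convexity,
$$N(T,\tau)-N(\delta,\tau)\ge\int h_\tau'(\alpha_\delta)(\alpha_T-\alpha_\delta)\,dG\ge0 .$$
This proves part 1.

The function $\alpha^*(a)$ is the average of the nondecreasing function $\alpha_T$ over $[a,\infty)$, so it is nondecreasing. By part 1,
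$$\alpha_\delta(a)\le G_\delta[a,\infty)/G[a,\infty)\le\alpha^*(a).$$
The set $\{\alpha^*>\lambda\}$ is an increasing union of half-lines on which $\alpha_T$ has average above $\lambda$. Hence $\lambda G(\alpha^*>\lambda)\le G_T(\alpha^*>\lambda)$. With $F=\alpha^*\wedge\tau$, integration over $0<\lambda<\tau$ gives
$$\int F^2dG\le2\int F\alpha_T\,dG\le2N(T,\tau)+\tfrac12\int F^2dG,$$
where the last step takes $y=F/2$ in the variational formula for $h_\tau$. Also,
$$G_T(\alpha^*>\tau)\le\int(\alpha_T-\tau/2)_+\,dG+\tfrac\tau2G(\alpha^*>\tau)\le\frac{N(T,\tau)}\tau+\tfrac12G_T(\alpha^*>\tau).$$
Rearranging the two displays proves part 2.

For part 3, the association inequality gives
$$V(T)=\int\alpha_\delta\rho^2\,dG_\delta\ge V(\delta)\int\rho^2\,dG_\delta .$$
By Jensen's inequality, $\mathrm{KL}(G_T\|G_\delta)\le\log\int\rho^2dG_\delta$. Pinsker's inequality finishes the proof. ∎

### S3 Proof of Theorem 2

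Lemma S4 gives the assertion about $\hat V$. Put $\ell_j=\ell(2^j)$, $\tau_j=\tau(2^j)\le t_j$, and
$$\omega_j=(2^j\ell_j/n)^{1/2}=2^j/\tau_j=\tau_j\ell_j/n .$$
On the event of Lemma S4, there is a constant $K_1$ such that, for all $\delta\in I_j$,
$$\hat\tau(\delta)\in\mathcal T_j=[1\vee(\tau_j/K_1),\,K_1\tau_j].$$

Fix a fold, with empirical measure $P_n'$, and condition on its training sample. Let
$$S_j=\sup_{\delta\in I_j,\ \tau\in\mathcal T_j}|(P_n'-P)\hat D_{\delta,\tau}| .$$
Apply Lemma S2 with $T\uparrow\sup I_j$ within $I_j$. Together with (S2), this gives $ES_j\lesssim\omega_j$. The functions in the supremum are bounded by a multiple of $\tau_j$ and have second moments $\lesssim2^j$.

Now apply (S1) with $(2+y)\ell_j$ in place of $y$. We obtain $S_j\lesssim(1+y)\omega_j$ for all $j$, except on an event of probability at most
$$\sum_j\exp\{-(2+y)\ell_j\}\le\exp(-y)\sum_{j\ge0}(3+j\log2)^{-2}\lesssim\exp(-y).$$

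By Lemma S3 and (S2), for all $\delta\in I_j$ and $\tau\in\mathcal T_j$,
$$|P\hat D_{\delta,\tau}-\theta(\delta)|\lesssim2^{j/2}R_n+\omega_j .$$
Both bounds are uniform over $\mathcal T_j$, so they apply at the data-dependent level $\hat\tau(\delta)$. A union bound over the folds completes the proof. ∎

### S4 Proof of Theorem 3

*Step 1: intervals on which $V$ is bounded.* Let $I\subset\Delta$ be such an interval containing $0$. By Lemma 1(2) and monotone convergence, $F=\sup_{\delta\in I}\alpha_\delta$ is square integrable. Hence $\max_iF(O_i)=o_P(\sqrt n)$. Since $\hat\alpha_\delta\le CF$ and $\hat\tau\ge(n/\log3)^{1/2}$, no weight is truncated on $I$ with probability tending to one.

By Lemma S3, the bias of $\hat D_\delta$ is $o_P(n^{-1/2})$ uniformly on $I$, and
$$\sup_IP|\hat D_\delta-D_\delta|\lesssim\|F\|_{L_2(P)}\|\xi\|_{L_2(P)}=o_P(1).$$
By Lemma S2, the family $f_\delta=\hat D_\delta-D_\delta$ is controlled by a function $\Gamma$ with $P\Gamma\lesssim\sup_IV$. Also, $|f_\delta|\lesssim F$.

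Apply Lemma S1(2) conditionally on each training sample, using $P(f_\delta^2\wedge\lambda^2)\le\lambda P|f_\delta|$. Letting $n\to\infty$ and then $\lambda\to\infty$ shows that the empirical process of $f_\delta$ is uniformly $o_P(1)$ in each fold. Consequently,
$$\sup_I\big|\sqrt n(\hat\psi-\psi)-\mathbb G_nD_\delta\big|=o_P(1).$$
The class $\{D_\delta:\delta\in I\}$ is Donsker, by Lemmas S1(1) and S2 applied to the true nuisance values.

*Step 2: the remaining tilts.* Choose intervals $I^{(r)}\uparrow\Delta$ as follows. If $V$ is bounded on one side of zero, include that whole side. Otherwise stop at a point $T_r$, where $V(T_r)\to\infty$. Since $V_n$ is monotone and $V_n(T_r)\to V(T_r)$,
$$\lim_{r\to\infty}\liminf_{n\to\infty}\ \inf_{\delta\in\Delta\setminus I^{(r)}}V_n(\delta)=\infty .$$
Let $X_n=\sqrt n(\hat\psi-\psi)/Q(V)$. By Theorem 2 and $V_n\le V$,
$$|X_n|\le O_P(1)\,\{V_n\ell(V_n)\}^{1/2}/Q(V_n)$$
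uniformly on $\Delta$. Admissibility of $Q$ now gives, for every $\epsilon>0$,
$$\lim_{r\to\infty}\limsup_{n\to\infty}\Pr\Big(\sup_{\Delta\setminus I^{(r)}}|X_n|>\epsilon\Big)=0.\tag{S4}$$

By Step 1 and (S4), $X_n$ is asymptotically tight and has the stated finite-dimensional limits. It therefore converges weakly to a tight limit (van der Vaart and Wellner, 1996, Theorem 1.5.4). ∎

### S5 Proof of Theorem 4

For large $n$, $V_n=V$ on $\Delta_n$. On the event of Lemma S4, $\hat\tau\gtrsim\{nV/\ell(4n)\}^{1/2}$ there, so no weight is truncated. By Lemma S3, the bias is $V(\delta)^{1/2}o_P(n^{-1/2})$ uniformly on $\Delta_n$.

It remains to bound the empirical process of $f_\delta=\hat D_\delta-D_\delta$ in each fold. Condition on a training sample for which $\|\xi\|_\Delta^2\le n^{-1/2}$. On $I_j\cap\Delta_n$ the weights are at most $B_j=\varepsilon_n(n2^{j+1})^{1/2}$. Hence $|f_\delta|\lesssim B_j$, and Lemma S3 gives
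$$Pf_\delta^2\lesssim B_j\,2^{j/2}\|\xi\|_\Delta^2\lesssim\varepsilon_n2^j .$$

By Lemma S2 and monotonicity of $V$, this family is controlled with $P\Gamma\lesssim2^j$. Lemma S1(2), with $\lambda$ a multiple of $B_j$, bounds the expected supremum of its empirical process by a multiple of $\varepsilon_n^{1/4}2^{j/2}$.

Apply (S1) with $y=2\log\log n$. Except with probability $(\log n)^{-2}$, the supremum divided by $2^{j/2}$ is at most a multiple of
$$\varepsilon_n^{1/4}+(\varepsilon_ny)^{1/2}+\varepsilon_ny=o(1).$$
There are $O(\log n)$ values of $j$, so the expansion follows. Finally, $|D_{\delta_n}|\lesssim\varepsilon_n\{nV(\delta_n)\}^{1/2}$ implies Lindeberg's condition. ∎

### S6 Proof of Theorem 5

Let $I$ and $F$ be as in Section S4. We first show that $\sup_I|\hat V-V|=o_P(1)$. We have
$$\hat N(\delta,\sqrt n)\le\hat V(\delta)\le\hat N(\delta,\infty).$$
As shown at the start of the proof of Lemma S3, $|\hat\alpha_\delta/\alpha_\delta-1|\lesssim\chi$ on $I$, where $\chi=1\wedge E(F|\xi_g|\mid W)$. Both ends of the display therefore differ from $P_nE(\alpha_\delta^2\mid W)$ by at most a multiple of the sample average of
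$$E\big[F^2\{\chi+|\xi_g|+1(CF>\sqrt n)\}\mid W\big].$$
This average is $o_P(1)$, because $F^2$ is integrable and the term in braces is bounded with mean $o_P(1)$. The functions $E(\alpha_\delta^2\mid W)$ are monotone in $\delta$ on each side of zero and have an integrable envelope. They have finite $L_1$ bracketing numbers and so form a Glivenko–Cantelli class. The claim follows.

By Lemma S4, $Q(V_n)/Q(\hat V)$ is uniformly bounded with probability tending to one. Hence (S4) still holds with $Q(\hat V)$ in place of $Q(V)$, and
$$\sup_\Delta\frac{\sqrt n|\hat\psi-\psi|}{Q(\hat V)}\rightsquigarrow\mathcal S:=\sup_\Delta\frac{|\mathbb G|}{Q(V)} .$$

Next consider the multiplier process. On $I$, Step 1 of Section S4 applies to $\zeta(\hat D_\delta-D_\delta)$. The numerator of the process is therefore
$$n^{-1/2}\sum_i\zeta_i\{D_\delta(O_i)-\psi(\delta)\}+o_P(1)$$
uniformly on $I$. For a Donsker class, this converges conditionally in probability to $\mathbb G$ (van der Vaart and Wellner, 1996, Theorem 2.9.6).

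The argument of Section S3 also applies to the mean-zero functions $\zeta\hat D_{\delta,\tau}$. Together with $|\hat\psi|\le1+|\hat\psi-\psi|$, it bounds the numerator by $O_P(1)\{V_n\ell(V_n)\}^{1/2}$ uniformly on $\Delta$. Thus (S4) holds for the multiplier process unconditionally and, by Markov's inequality, conditionally in probability. The conditional distribution of its supremum therefore converges in probability to that of $\mathcal S$.

The norm of a nonzero, tight, centered Gaussian element has a continuous distribution function (Davydov et al., 1998, Section 11). Coverage follows as in van der Vaart (1998, Lemma 23.3). ∎

### S7 Proof of Theorem 6

We use the distributions $P_\varphi$ of Section S1. Suppose that $\varphi_1,\dots,\varphi_M$ satisfy $P\varphi_j\varphi_{j'}\le0$ for $j\ne j'$. The chi-squared divergence of $M^{-1}\sum_jP_{\varphi_j}^n$ from $P_0^n$ is
$$M^{-2}\sum_{j,j'}(1+4P\varphi_j\varphi_{j'})^n-1\le M^{-1}\max_j\exp(4nP\varphi_j^2).$$
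Suppose that this tends to zero and that each alternative curve is at distance at least $2x$ from the null curve in some seminorm. Then an error of $x$ in that seminorm is unavoidable, as one sees by using the distance of an estimate from the null curve as a test statistic.

*Part 1.* Let $M=\lfloor(\log_2n)/12\rfloor$ and $M<j\le2M$. Define tilts and disjoint sets as follows.

- In Example 1, $\delta_j=2^j$ and $E_j=\{2^{-j-1}<1-A\le2^{-j}\}$.
- In Example 2, $\delta_j=j\log4$ and $E_j=\{A=1,\ 2^{-j-1}<W\le2^{-j}\}$.

By Section 5, in both cases $V(\delta_j)\asymp2^j$ and $P(E_j)\gtrsim8^{-j}\ge n^{-1/2}$. On $E_j$, we have $\alpha_{\delta_j}\ge2$ and $\alpha_{\delta_j}^2P(E_j)\gtrsim2^j$.

Take $\varphi_j=\epsilon_j1_{E_j}$, where $4n\epsilon_j^2P(E_j)=(\log M)/2$. Then $\max_j\epsilon_j\to0$, and the divergence is at most $M^{-1/2}$. By (S3), the $j$th alternative changes the effect at $\delta_j$ by at least a multiple of $(2^j\log M/n)^{1/2}$. Since $\ell\{V(\delta_j)\}\lesssim\log M$, the claim follows.

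*Part 2.* We use a random-sign mixture of the kind used by Robins et al. (2009) and Balakrishnan et al. (2023). Choose $p/4<\beta<1$ and $\delta=n^\beta$. Put
$$E_1=(1-1/\delta,1],\qquad E_2=(1-2/\delta,1-1/\delta],\qquad \varphi=1_{E_1}(a)/4 .$$
Under the null distribution, $W$ and $A$ are independent and uniform on $[0,1]$. Its nuisance values are the fits. The alternatives have the same $\varphi$ and
$$g(a\mid w)=1+\tfrac12\sigma(w)\{1_{E_1}(a)-1_{E_2}(a)\}.$$
To define $\sigma$, divide $[0,1]$ into $n^3$ equal cells. In each cell, let $\sigma$ be an independent random sign on the left half and the opposite sign on the right half.

When the $W_i$ fall in distinct cells, the mixture and the null give the same conditional distribution of the data. Their total variation distance is thus at most $1/n$. All nuisance errors are bounded, and they are $O(1/\delta)$ unless $A\in E_1\cup E_2$. Hence $\|\xi\|_{L_p(P)}=O(\delta^{-1/p})=o(n^{-1/4})$.

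Let $\pi_1$ and $\pi_2$ be the probabilities of $E_1$ and $E_2$ under the tilted uniform distribution, and let $\varrho=\pi_1-\pi_2$. Both $\pi_1$ and $\varrho$ have limits in $(0,1)$. Under every alternative, $P\varphi$ is unchanged, whereas $4P(\alpha_\delta\varphi)$ changes from $\pi_1$ to
$$\frac{\pi_1}2\left(\frac{3/2}{1+\varrho/2}+\frac{1/2}{1-\varrho/2}\right)=\pi_1\,\frac{1-\varrho/4}{1-\varrho^2/4}.$$
The effects therefore differ by an amount bounded away from zero.

*Part 3.* Let $M=\lfloor(\log_2n)/2\rfloor$. For $1\le j\le M$, let $P(W=j)=\{2^j/(nM)\}^{1/2}$. Given $W=j$, let $A=n^{-2j}$ with probability $p_j=(nM2^j)^{-1/2}$, and $A=0$ otherwise. Put the remaining mass on $W=A=0$, and take $\varphi=0$.

At $\delta_j=n^{2j+1}$, the weights are at most $\exp(1/n)$ in stratum $0$ and in the strata above $j$. They are at most $1/p_i$ in each stratum $i\le j$. Hence
$$V(\delta_j)\lesssim1+\sum_{i\le j}P(W=i)/p_i\lesssim2^j .$$

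The true effect is zero, and the one-step estimator is $P_n\{(1-\alpha_\delta)(X-1/2)\}$. With probability tending to $1-\exp(-1)$, some observation has $A>0$, say in stratum $j$. Its weight at $\delta_j$ is at least $1/(2p_j)$, so its contribution has magnitude at least a multiple of $(M2^j/n)^{1/2}$. Given the exposures and covariates, the contributions are independent and symmetric. Their sum is therefore at least this large in magnitude with conditional probability at least $1/2$.

*Part 4.* There are no covariates. For a large prime $M$, let $\Lambda(a)$ be the Legendre symbol of $\lfloor4Ma\rfloor$ modulo $M$. The Legendre sequence has sum zero, and its inner product with each nontrivial cyclic shift of itself is $-1$.

Let $g=1$ on $(0,1/4]$ and $g=1+\Lambda/2$ on $(1/4,1)$. Then
$$g_\delta(a)=g(a)1(a\le\delta)+g(a+\delta)1(a<1-\delta)\le4g(a).$$
For $1\le j\le M$, set
$$\delta_j=\tfrac14+\tfrac j{4M},\qquad \varphi_j(a)=\varepsilon\Lambda(a+\delta_j)1(a\le1/4).$$
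For $j\ne j'$, $P\varphi_j\varphi_{j'}=-\varepsilon^2/(4M)$. The divergence is at most $\exp(n\varepsilon^2)/M$, which is arbitrarily small for large $M$. Formula (S3) remains valid with $\alpha_\delta=g_\delta/g$. Under the $j$th alternative it gives
$$\psi(\delta_j)=-\int\varphi_j(a)\,g(a+\delta_j)\,da=-\varepsilon\,\frac{M-1}{8M}.$$
This has magnitude at least $\varepsilon/10$, while the null curve is zero. The claims about the nuisance errors follow from Section S1. ∎

### S8 Additional results

Say that a family $\{f_\delta\}$, continuous in $\delta$, is *controlled by* $\Gamma$ if $f_\delta^2\le\Gamma$ and there are measurable functions $0\le\Gamma_\delta\le\Gamma$ such that
$$(f_{\delta'}-f_\delta)^2\le\Gamma_{\delta'}-\Gamma_\delta\quad\text{for }\delta\le\delta' .$$
If two families are controlled by $\Gamma$ and $\Gamma'$, their sum is controlled by $2\Gamma+2\Gamma'$. Multiplication by a random sign preserves control.

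**Lemma S1 (Controlled families).** *In parts 1 and 2, let $\{f_\delta\}$ be controlled by an integrable $\Gamma$.*

1. *The family is Donsker, and $E\sup|\mathbb G_nf_\delta|\lesssim(P\Gamma)^{1/2}$.*
2. *If $|f_\delta|\le F$, then for every $\lambda>0$,*
$$E\sup|\mathbb G_nf_\delta|\lesssim(P\Gamma)^{1/4}\Big\{\sup P(f_\delta^2\wedge\lambda^2)+\lambda(P\Gamma/n)^{1/2}+PF^21(F>\lambda)\Big\}^{1/4}.$$
3. *Let $x_\delta\in[0,F]$ be continuous and unimodal in $\delta\ge0$. Let $|y_\delta|\le1$ and $(y_{\delta'}-y_\delta)^2\le H_{\delta'}-H_\delta$, with $H$ continuous. Then $\{x_\delta y_\delta\}$ is controlled by $4F^2+2\int x_\delta^2\,dH_\delta$.*

*Proof.* For any probability measure $P'$, group the indices according to the value of $\lfloor P'\Gamma_\delta/\epsilon^2\rfloor$. This shows that the $L_2(P')$ covering number at radius $\epsilon$ is at most $1+P'\Gamma/\epsilon^2$. The uniform entropy integral with envelope $\Gamma^{1/2}$ is thus finite, so the class is Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.2).

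Put $\hat\sigma^2=\sup P_nf_\delta^2\le P_n\Gamma$. Symmetrization, Dudley's entropy bound, and Hölder's inequality give
$$E\sup|\mathbb G_nf_\delta|\lesssim E\int_0^{\hat\sigma}(P_n\Gamma/\epsilon^2)^{1/4}d\epsilon\lesssim(P\Gamma)^{1/4}(E\hat\sigma^2)^{1/4}.$$
Part 1 follows.

For part 2, use $f_\delta^2\le f_\delta^2\wedge\lambda^2+F^21(F>\lambda)$. The family $f_\delta^2\wedge\lambda^2$ is controlled by $4\lambda^2\Gamma$. By part 1, $E\hat\sigma^2$ is therefore at most a multiple of the expression in braces.

For part 3, unimodality gives $x_\delta\wedge x_{\delta'}\le x_t$ for $\delta\le t\le\delta'$. Hence
$$(x_{\delta'}y_{\delta'}-x_\delta y_\delta)^2\le2(x_{\delta'}-x_\delta)^2+2(x_\delta\wedge x_{\delta'})^2(y_{\delta'}-y_\delta)^2\le2F|x_{\delta'}-x_\delta|+2\int_\delta^{\delta'}x_t^2\,dH_t .$$
The total variation of $x$ is at most $2F$, which proves the claim. ∎

**Lemma S2 (Empirical process over a range of tilts).** *Assume (C1), and fix nuisance values satisfying (C2). Let $0\le T\in\Delta$, $\tau\ge1$, $K_0\ge1$, and $N=N(T,\tau)$. Then*
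$$E\sup_{0\le\delta\le T,\ \tau\le\tau'\le K_0\tau}|(P_n-P)\hat D_{\delta,\tau'}|\lesssim K_0\{(N/n)^{1/2}+N/\tau\}.$$
*The same bound holds for $\zeta\hat D_{\delta,\tau'}$, where $\zeta$ is an independent random sign. On any interval $I\subset\Delta$ starting at $0$, the untruncated family $\{\hat D_\delta\}$ is controlled with $P\Gamma\lesssim\sup_IV$.*

*Proof.* We have $|\hat\Phi|\lesssim1$. Both $\hat\mu_\delta$ and $\hat U_\delta$ are integrals of $[0,1]$-valued functions against $\hat g_\delta$. Also, $\hat\alpha_\delta$ is log-concave in $\delta$, and hence unimodal.

For each $w$, apply Lemma 1 to the fitted exposure distribution $\hat G$, and let $\alpha^*$ be its maximal function at $T$. Put $\nu(w)=\int h_\tau(\hat\alpha_T)\,d\hat G\ge1$. By (C2), $P\nu\lesssim N$.

Call $w$ *good* if $\nu(w)\le\tau/4$. For good $w$, let $S=\{a:\alpha^*\le\tau\}$, which is a lower half-line. For other $w$, let $S$ be empty. Put $\beta(w)=\hat G_T(S^c)$. Lemma 1 gives
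$$\hat G_\delta(S^c)\le\beta\le4\nu/\tau\quad\text{for }0\le\delta\le T,\qquad\beta\le1/2\quad\text{for good }w .$$

For good $w$, define $\mu^\circ_\delta$ and $U^\circ_\delta$ by integrating against $\hat G_\delta(\cdot\mid S)$ instead of $\hat G_\delta$. Set both to zero for other $w$. Let
$$D_\delta^\circ=\hat\alpha_\delta1_S(\hat\Phi-\mu_\delta^\circ)+U_\delta^\circ .$$

*The approximation error.* On $S$ we have $\hat\alpha_\delta\le\tau$. It follows that
$$|\hat D_{\delta,\tau'}-D_\delta^\circ|\lesssim r_\delta:=\beta+(\hat\alpha_\delta\wedge K_0\tau)(\beta+1_{S^c}).$$
Since $g\le C\hat g$, we have $Pr_\delta\lesssim P\beta\lesssim N/\tau$. By Lemma S1(3), $\{r_\delta\}$ is controlled by a multiple of $K_0^2\{1+(\alpha^*\wedge\tau)^2\}$. This function has mean $\lesssim K_0^2N$ by Lemma 1(2). Lemma S1(1) now gives the required bound for $E\sup(P_n+P)r_\delta$.

*The main term.* For good $w$, the distributions $\hat G_\delta(\cdot\mid S)$ are the tilts of $\hat G(\cdot\mid S)$. Their weights have second moment
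$$V_\delta^\circ=\frac{\hat G(S)}{\hat G_\delta(S)^2}\int_S\hat\alpha_\delta^2\,d\hat G .$$
This is continuous in $\delta$. Because $1/2\le\hat G_\delta(S)\le\hat G(S)$,
$$\int_S\hat\alpha_\delta^2\,d\hat G\le V^\circ_\delta\le4\nu .$$
By Lemma 1(3), the squared increments of $\mu^\circ_\delta$ and $U_\delta^\circ$ are at most the increments of $2\log V^\circ_\delta$. By Lemma S1(3), $\{D^\circ_\delta\}$ is controlled, for good $w$, by a multiple of
$$1+(\alpha^*\wedge\tau)^2+\int_0^T(1+\hat\alpha_\delta^21_S)\,d\log V_\delta^\circ .$$
The conditional mean of this expression given $w$ is at most a multiple of
$$\nu+\int_0^TV_\delta^\circ\,d\log V_\delta^\circ\le5\nu .$$
For other $w$ the family vanishes. Lemma S1(1) gives the first assertion, and random signs affect none of these bounds.

For the last assertion, repeat the argument for the main term with $\tau=\infty$ and $S=\mathbb R$. Then let $T\uparrow\sup I$ and use monotone convergence. ∎

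**Lemma S3 (Second-order terms).** *Assume (C1) and (C2). For $\delta\in\Delta$, $\tau\ge1$, and $N=N(\delta,\tau)$,*
$$|P\hat D_{\delta,\tau}-\theta(\delta)|\lesssim R_nN^{1/2}+N/\tau .$$
*If $V(\delta)<\infty$, the bias of $\hat D_\delta$ is $\lesssim R_nV(\delta)^{1/2}$. Moreover, $P|\hat D_\delta-D_\delta|\lesssim P(\alpha_\delta\xi)$, and if $\alpha_\delta\le B$ then $P(\hat D_\delta-D_\delta)^2\lesssim B\,P(\alpha_\delta\xi^2)$.*

*Proof.* Write $E_\delta f=E(\alpha_\delta f\mid W)$. The ratio
$$c=\hat\alpha_\delta/\alpha_\delta=(1+E_\delta\xi_g)^{-1}$$
lies in $[1/C,C]$, and $\hat g_\delta=c(1+\xi_g)g_\delta$. Therefore
$$|c-1|+\int|\hat g_\delta-g_\delta|\,da\lesssim E_\delta|\xi_g|,\qquad|\hat\mu_\delta-\mu_\delta|\lesssim E_\delta(|\xi_g|+|\xi_{\bar u}|+|\xi_q|).$$

Let $\tilde q=\int\hat u\,p(z\mid w)\,dz$. Use the identities $p(l,z\mid a,w)=d\cdot p(z\mid a,w)$ and $g\,p(z\mid a,w)=e\,p(z\mid w)$. Direct integration gives
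$$E(\hat\Phi_1\mid A,W)=\bar u+B_1,\qquad E(\hat\Phi_2\mid A,W)=q+B_2+\hat q-\tilde q,$$
where
$$B_1=\iint\Big(\frac d{\hat d}-1\Big)(m-\hat m)\,\hat b\,p(z\mid a,w)\,dl\,dz+\int(v-\hat v)(\hat b-b)\,dl,$$
$$B_2=\iint\Big(\frac{\hat g\,e\,d}{g\,\hat e\,\hat d}-1\Big)(m-\hat m)\,\hat b\,p(z\mid w)\,dl\,dz+\int(s-\hat s)(\hat b-b)\,dl .$$
Since $E(\hat U_{2,\delta}\mid W)=\int\tilde q\,\hat g_\delta\,da$, we obtain
$$E(\hat D^k_\delta\mid W)-\mu_{k,\delta}=cE_\delta B_k+(c-1)(\mu_{k,\delta}-\hat\mu_{k,\delta})-1(k=2)\,cE_\delta\{\xi_g(\hat q-\tilde q)\}.\tag{S5}$$
Note that $P\mu_{k,\delta}=\theta_k(\delta)$.

By (C1), both $b\,p(z\mid a,w)$ and $b\,p(z\mid w)$ are $\lesssim p(l,z\mid a,w)$. In particular,
$$|\hat q-\tilde q|\lesssim|\xi_q|+E(|\xi_m|+|\xi_b|\mid A,W).$$
Thus (S5) is bounded in absolute value by a multiple of a sum of terms $E_\delta|ff'|$ and $E_\delta|f|\,E_\delta|f'|$, where $(f,f')$ ranges over the pairs of errors in $R_n$.

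Split $\alpha_\delta=(\alpha_\delta\wedge\tau)+(\alpha_\delta-\tau)_+$. The errors are bounded, $E(\alpha_\delta\mid W)=1$, and $P(\alpha_\delta-\tau)_+\le N/(2\tau)$. By the Cauchy–Schwarz inequality, each term therefore has expectation at most a multiple of
$$N^{1/2}\|f\|_\Delta\|f'\|_\Delta+N/\tau .$$
Truncation changes the mean by at most a multiple of $P(\hat\alpha_\delta-\tau)_+\lesssim N/\tau$. This proves the first bound. Letting $\tau\to\infty$ proves the second.

Finally, (C1) gives $|\hat u-u|\lesssim E(\xi\mid Z,A,W)$ and $\int|\hat u-u|\,g_\delta\,da\lesssim E(\alpha_\delta\xi\mid Z,W)$. The errors in $\bar v$ and $\bar s$ are $\lesssim E(\xi\mid A,W)$. Hence
$$|\hat D_\delta-D_\delta|\lesssim\alpha_\delta\{\xi+E(\xi\mid Z,A,W)+E(\xi\mid A,W)\}+(1+\alpha_\delta)E_\delta\xi+E(\alpha_\delta\xi\mid Z,W).$$
Taking expectations gives the third bound. Squaring, and using Jensen's inequality and $E(\alpha_\delta^2\mid W)\le B$, gives the fourth. ∎

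**Lemma S4 (Estimation of the effective variance).** *Under (C2), there is a constant $K$ depending only on $C$ such that $K^{-1}\le\hat V/V_n\le K$ on $\Delta$, with probability at least $1-K\exp(-\sqrt n/K)$.*

*Proof.* Let $\nu_{\delta,j}(W)=E\{h_{t_j}(\alpha_\delta)\mid W\}\in[0,2t_j]$. By (C2), $\hat N(\delta,t_j)$ is within a factor $C^3$ of $P_n\nu_{\delta,j}$.

By Lemma 1(1), $\nu_{\delta,j}$ is monotone in $\delta$. By (S2) and monotone convergence, its infimum and its supremum over $I_j$ both have means in $[2^j,2^{j+1}]$. The multiplicative Chernoff bounds for these two variables give
$$2^{j-1}\le P_n\nu_{\delta,j}\le2^{j+2}\quad\text{for all }\delta\in I_j,$$
except with probability $2\exp(-t_j/16)$. These probabilities sum over $j$ to at most a multiple of $\exp(-\sqrt n/16)$.

On the remaining event, $2^j/K'\le\hat N(\delta,t_j)\le K'2^j$ for $\delta\in I_j$, where $K'=4C^3$. Since $\hat N(\delta,\tau)/\tau$ is nonincreasing in $\tau$,
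$$\hat N(\delta,K't_j)\le K'^2\,2^j,\qquad\hat N(\delta,t_j/K')\ge2^j/K'^2 .$$
By the definition of $\hat V$, it follows that $2^j/K'^2\le\hat V(\delta)\le K'^2\,2^j$. ∎
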